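\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bth}{\overline{\boldsymbol{\theta}}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\vep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ei}{\operatorname{Ei}}

\begin{document}

\title{\bf On the Information in the Sample Size of Inverse Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual estimator of inverse sampling discards the observed values and
keeps only the number of samples needed to reach the threshold. In this
paper, we ask how much that number reveals. We show that, among variables
satisfying a mild condition at the origin, its distribution at a single
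threshold determines the whole distribution of the sampled variable below
the threshold. Without the condition it may fail to determine the mean,
even for smooth positive densities, although any truncation then restores
uniqueness. For bounded variables, a randomized threshold yields an
estimator of the logarithm of the mean whose bias is exponentially small,
uniformly over all distributions.
\end{abstract}

\section{Introduction}

Many experiments accumulate a non-negative quantity until it reaches a
prescribed level. As a method of estimation, this is the inverse sampling
of Haldane \cite{H}, which was extended from Bernoulli variables to bounded
variables by Dagum et al.\ \cite{DKLR} and Chen \cite{C1}. In \cite{C2},
Chen studied its truncated form, in which sampling also stops at a maximum
sample size. Whenever the threshold $\gamma$ is reached, his estimator of
the mean is $\gamma$ divided by the sample size. The observed values,
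including the overshoot, play no further part.

For a Bernoulli variable nothing is lost, since the sample size is
sufficient. For a general variable in $[0,1]$, Wald's equation recovers the
mean from the average sample size only up to a factor $1+1/\gamma$. This
uncertainty is harmless in one long run, but it does not average out over
many short runs. We therefore consider two problems. The first is whether
the distribution of the sample size determines that of the sampled
variable. The second is whether the mean can be estimated from sample sizes
alone as accurately as from the full data.

The first problem asks whether a distribution is determined by the values
of its convolution powers at one point. We have not found it in the
literature. Kwa\'snicki \cite{K}, proving a conjecture of Chaumont and
Doney \cite{CD}, showed that a random walk is determined by the
restrictions of its convolution powers to a half-line. Here each power
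supplies only one number. The linearized problem concerns the completeness
of convolution powers on an interval, for which see Ginsberg and Newman
\cite{GN}. The case of a smooth density which is positive at the origin is
akin to recovering a convolution integro-differential operator from a
spectrum, as in Buterin \cite{B}. Our result needs no smoothness and makes
no assumption away from the origin.

As to the second problem, an unbiased estimator of the logarithm of a
binomial parameter goes back to DeGroot \cite{D}; see also Mendo \cite{M}.
Its expectation is a harmonic renewal function. The asymptotics of such
functions for a fixed distribution were found by Greenwood, Omey and
Teugels \cite{GOT} and refined by Gr\"ubel \cite{G}. What we add is an
explicit exponential bound valid for all distributions on $[0,1]$ at once.
For this we perturb the threshold by a sum of uniform variables, a device
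borrowed from dithered quantization \cite{GS}.

Section 2 treats the first problem and Section 3 the second. Section 4
applies the results to truncated schemes with prescribed precision and
confidence, and Section 5 concludes. All proofs are in the appendices.

Our notation is as follows. The variables $X_1,X_2,\dots$ are i.i.d.\
samples of a non-negative variable $X$ with mean $\mu$, and
$S_j=X_1+\dots+X_j$. The $j$-fold convolution of a measure $F$ is $F^{*j}$.
The digamma function is $\psi$, so that $\psi(m)=\sum_{j=1}^{m-1}1/j-C_E$
for a positive integer $m$, where $C_E$ is Euler's constant. We write $\Ei$
for an antiderivative of $e^t/t$ on $(0,\infty)$. Complex logarithms are
principal.

\section{General Theory}

The sample size of inverse sampling with threshold $\gamma>0$ is
$\m=\min\{j:S_j\ge\gamma\}$. Its distribution is given by
\[
\Pr\{\m>j\}=\Pr\{S_j<\gamma\},\qquad j=1,2,\dots
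\]
Since $\m$ is unchanged when $X$ is replaced by $\min\{X,\gamma\}$, the
most it can determine is the distribution of $\min\{X,\gamma\}$.

We call $X$ \emph{regular} if there are $a,\beta>0$ such that $X$ has a
density $f$ on $(0,a)$ and
\begin{equation}\label{reg}
\int_0^x yf(y)\,dy>0,\qquad x^2f(x)\le\beta\int_0^x yf(y)\,dy
\qquad\text{for }0<x<a.
\end{equation}
This holds if $f$ is positive and non-increasing near $0$. It also holds if
$f(x)/x^{\alpha-1}$ lies between two positive constants near $0$ for some
$\alpha>0$, as for beta, gamma and Weibull variables. An atom at $0$ is
allowed, and the distribution on $[a,\infty)$ is arbitrary. Our main result
is the following.

\begin{theorem}
Let $X$ and $Y$ be regular, possibly with different constants, and let
$\gamma>0$. If $\m$ has the same distribution for $X$ as for $Y$, then
$\min\{X,\gamma\}$ and $\min\{Y,\gamma\}$ have the same distribution.
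\end{theorem}

The idea of the proof is that, for large $z$, the series
$\sum_j z^j\Pr\{\m>j\}/j$ is close to $\Ei(\gamma\sigma)$, where $\sigma$
solves $z\,\E[e^{-\sigma X}]=1$ (after an atom at $0$ has been removed).
Thus $\m$ reveals the Laplace transform of $X$ up to an exponentially small
error, and this error can be improved until the threshold is reached.

One consequence is that the count at a single time can identify a Poisson
process among renewal processes.

\begin{theorem}
Suppose that $X$ has a bounded density on some interval $(0,a)$.

(i) If $\m-1$ is a Poisson variable with mean $\lambda\gamma>0$, then
$\Pr\{X>x\}=e^{-\lambda x}$ for $0\le x<\gamma$.

(ii) If $\Pr\{S_j<1\}=1/j!$ for all $j\ge 1$, then $X$ is uniform on
$[0,1]$.
\end{theorem}

Regularity cannot be replaced by smoothness and positivity of the density.

\begin{theorem}
Let $\gamma$ be a positive integer and $1<\rho<1+1/\gamma$. There exist $X$
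and $Y$, with infinitely differentiable densities which are positive
exactly on $(0,1)$, such that $\m$ has the same distribution for both and
$\E[X]>\rho\,\E[Y]$.
\end{theorem}

The range of $\rho$ is the largest possible, because Wald's equation gives
$\gamma\le\mu\,\E[\m]<\gamma+1$ for variables in $[0,1]$.

Now consider the truncated scheme of \cite{C2} with maximum sample size
$n$. Its sample size is $\mathbf n=\min\{\m,n\}$ and its estimator is
$\hmu=\min\{S_{\mathbf n},\gamma\}/\mathbf n$. By a classical property of
convolution roots, this estimator separates the variables of Theorem 3,
however large $n$ may be.

\begin{theorem}
Suppose that $\Pr\{X<x\}>0$ for every $x>0$. If $\hmu$ has the same
distribution for $X$ as for a non-negative variable $Y$, then
$\min\{X,\gamma\}$ and $\min\{Y,\gamma\}$ have the same distribution.
\end{theorem}

\section{Estimation of Means from Sample Sizes}

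Theorem 1 uses the far tail of $\m$ and does not provide a practical
estimator. For the mean, a simple estimator exists if the threshold is
randomized, and no regularity is needed. In this section, $X$ is any
variable in $[0,1]$ with $\mu>0$. Given $b\ge0$ and a positive integer $k$,
we use the following scheme:

\smallskip
Draw $\bg=b+U_1+\dots+U_k$, where the $U_i$ are uniform on $[0,2]$ and
independent of each other and of the samples. Sample until the sum reaches
$\bg$, and let $\m$ be the sample size. Estimate $\ln\mu$ by
\[
\hth=\ln\bg-\psi(\m).
\]

\begin{theorem}
For every $X$ in $[0,1]$ with mean $\mu>0$,
\[
\bigl|\E[\hth]-\ln\mu\bigr|\le 4\cdot3^{-k}.
\]
\end{theorem}

Replacing $\ln\bg$ by its expectation gives an estimator with the same bias
which depends on $\m$ alone. With $b=0$, the threshold never exceeds
$\gamma=2k$ and the bias is at most $4\cdot 3^{-\gamma/2}$. The next result
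shows that randomization is necessary, and that recording all the values
could improve only the constant in the exponent.

\begin{theorem}
Consider the supremum of the absolute bias for $\ln\mu$ over all $X$ in
$[0,1]$ with $\mu>0$.

(i) For a fixed threshold $\gamma$ and any estimator depending on $\m$
alone, it is at least $\frac12\ln(1+1/\lceil\gamma\rceil)$.

(ii) For an independent random threshold in $(0,\gamma]$ and any estimator
depending on the threshold and all observed samples, it is at least
$6^{-\ell}/\ell$, where $\ell=\lceil2\gamma\rceil+1$.
\end{theorem}

Let $\bth$ be the average of $\hth$ over $r$ independent runs, each with a
fresh threshold. Exponentially many runs can be pooled without loss of
efficiency.

\begin{theorem}
Fix $X$, take $b=k$, and let $k\to\infty$ with $r=r(k)\ge 1$ such that
$rk\,9^{-k}\to0$. Then $\sqrt{2kr}\,(\bth-\ln\mu)$ converges in
distribution to a normal variable with mean $0$ and variance
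$\operatorname{Var}(X)/\mu$.
\end{theorem}

The runs use about $2kr/\mu$ samples in total. The logarithm of the
ordinary mean of that many samples has the same limiting distribution.

\section{Design of Truncated Sampling Schemes}

We now return to the mixed error criterion of \cite{C2}. Let
$0<\vep_a<\vep_r<1$ and $p^\star=\vep_a/\vep_r$. For $X$ in $[0,1]$, apply
the scheme of Section 3, with $b=k$, to
\[
X'=\frac{X+p^\star}{1+p^\star}.
\]
Since $X'\ge X$ and $X'\ge p^\star/(1+p^\star)$, each run stops no later
than truncated inverse sampling of $X$ with $\gamma=3k$ and
$n=\lceil\gamma(1+1/p^\star)\rceil$.

\begin{theorem}
Let $0<\delta<1$, $k=\lceil\log_3(40/\vep_r)\rceil$ and
$r>400\ln(2/\delta)/(k\vep_r^2)$. Then
$\widetilde{\boldsymbol\mu}=(1+p^\star)\exp(\bth)-p^\star$ satisfies
\[
\Pr\bigl\{|\widetilde{\boldsymbol\mu}-\mu|<\vep_a\ \text{ or }\
|\widetilde{\boldsymbol\mu}-\mu|<\vep_r\mu\bigr\}>1-\delta .
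\]
\end{theorem}

The constant $400$ has not been optimized. With the smallest such $r$, the
sum of all thresholds is of order $\vep_r^{-2}\ln(2/\delta)$, like the
single threshold in \cite{C2}, while each threshold is only of order
$\ln(2/\vep_r)$. By the example proving Theorem 6(i), a common fixed
threshold would have to be of order at least $1/\vep_r$, no matter how many
sample sizes were recorded.

\section{Conclusion}

We have shown that the sample size of inverse sampling identifies a regular
variable below the threshold, and that it may fail to identify the mean of
an irregular one. With a randomized threshold, it determines the mean of
every bounded variable to exponential accuracy. We have not settled whether
a regular and an irregular variable can share the distribution of $\m$, nor
whether Theorem 1 extends to densities as flat at the origin as the
lognormal.

\appendix

\section{Proof of Theorem 1}

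We begin with three lemmas, the first of which is classical.

\begin{lemma}
Let $\Delta$ be a finite signed measure on $[0,\infty)$ and $b>0$. If
$\int e^{-\sigma x}\Delta(dx)=O(e^{-b\sigma})$ as $\sigma\to\infty$, then
$\Delta$ vanishes on $[0,b)$.
\end{lemma}

\begin{proof}
The function $\int_{[0,b)}e^{(b-x)s}\Delta(dx)$ is entire and of
exponential type. It is bounded on the closed left half-plane and on the
positive axis. By the Phragm\'en--Lindel\"of theorem in the two remaining
quadrants, it is bounded everywhere and hence constant. It tends to $0$ as
$s\to-\infty$, so it vanishes. The claim follows from the uniqueness of
Laplace transforms.
\end{proof}

In the next two lemmas, $F$ is the restriction to $(0,1)$ of the
distribution of a regular variable, $a<1$, and
$\varphi(s)=\int e^{-sx}F(dx)$. The positive constants $c,C,K$ may change
from line to line. They depend only on the distributions involved and on
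$a$ and $\beta$.

\begin{lemma}
There is $\eta\in(0,\frac14)$ such that, for all large $\sigma$,
\[
|\varphi(\sigma)-\varphi(s)|\ge c\,\sigma^{-\beta}\min\{\sigma,|s-\sigma|\}
\qquad\text{whenever }\re s\ge(1-\eta)\sigma .
\]
\end{lemma}

\begin{proof}
Let $m(x)=\int_{(0,x]}y\,F(dy)$. By (\ref{reg}), $x^{-\beta}m(x)$ is
positive and non-increasing on $(0,a)$. Hence
$m(1/\sigma)\ge c\sigma^{-\beta}$ for large $\sigma$. Put
$M(y)=m(y/\sigma)/m(1/\sigma)$. Since $m\le1$, the same monotonicity gives
\[
M(1)=1,\qquad M(y)\le C(1+y)^\beta\ \ (y>0),\qquad
M'(y)\le\beta M(y)/y\ \text{ a.e. on }(0,a\sigma).
\]
Moreover, $\varphi(\sigma)-\varphi(\sigma w)=\sigma\,m(1/\sigma)\Psi(w)$,
where
\[
\Psi(w)=\int_0^\infty\frac{e^{-y}-e^{-wy}}{y}\,dM(y).
\]
So it suffices to show $|\Psi(w)|\ge c\min\{1,|w-1|\}$ for
$\re w\ge1-\eta$. Write $w=v+iu$, where by symmetry $u\ge0$. We have
$\Psi(1)=0$ and, for $v\ge\frac12$,
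\[
\Psi'(v)\ge e^{-v},\qquad |\Psi'(w)|\le C,\qquad |\Psi''(w)|\le C.
\]
We distinguish three cases.

Case (i): $|w-1|\le2\tau$. By Taylor's formula, we can fix
$\tau\in(0,\frac14)$, independent of $\sigma$, such that
$|\Psi(w)|\ge|w-1|/(2e)$ in this disc.

Case (ii): $v\ge1+\tau$. Here
$\re\Psi(w)\ge\Psi(v)\ge\Psi(1+\tau)\ge\tau e^{-2}$.

Case (iii): $1\le v\le2$ and $u\ge\tau$. Let $0<\kappa\le\frac18$ and
$E=\bigcup_{j\ge1}[2\pi(j-\kappa),2\pi(j+\kappa)]$. For $t>0$,
\begin{equation}\label{trig}
1-\cos t+\kappa\sin t\ \ge\ \kappa^2\min\{t,1\}-2\kappa^2\,1_E(t).
\end{equation}
Indeed, for $t\le1$ the left side is at least $\kappa t/2$. For $t>1$ it is
at least $2x(x-\kappa)\ge-\kappa^2/2$, where $x=|\sin(t/2)|$, and
$x\ge2\kappa$ if $t\notin E$.

Define $L(dy)=e^{-vy}y^{-1}dM(y)$ and $J=\int\min\{uy,1\}L(dy)$. The range
$y\le1$ alone shows that $J\ge\tau e^{-2}$. By (\ref{trig}),
\begin{equation}\label{psi}
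2|\Psi(w)|\ge\re\Psi(w)+\kappa\im\Psi(w)
\ge\kappa^2\bigl(J-2L\{y:uy\in E\}\bigr).
\end{equation}
On $(0,a\sigma)$, the density of $L$ is at most $\beta g(y)$, where
$g(y)=e^{-vy}M(y)/y^2$. Each interval of $\{y:uy\in E\}$ has length
$4\pi\kappa/u$. If $y$ lies in such an interval and $y'$ lies in the
interval of length $1/u$ immediately to its right, then
$g(y)\le4e^{6/\tau}g(y')$. The latter intervals are disjoint and contained
in $(1/u,\infty)$. Therefore,
\[
L\{y:uy\in E\}\le C\kappa\int_{1/u}^\infty g(y)\,dy+L[a\sigma,\infty),
\]
with $C$ independent of $\kappa$. By Fubini's theorem, the integral is at
most $\int e^{-vx}\min\{u,1/x\}\,dM(x)=J$. The last term tends to $0$ as
$\sigma\to\infty$, uniformly in $v$, by the polynomial bound on $M$. Thus,
for a small fixed $\kappa$ and all large $\sigma$, we have
$L\{y:uy\in E\}\le J/4$. Then (\ref{psi}) gives $|\Psi(w)|\ge c$.

Since $\Psi'$ is bounded, the bound of Case (iii) extends, with $c$ halved,
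to $1-\eta\le v\le1$ and $u\ge\tau$ for some fixed $\eta\in(0,\tau]$. The
three regions then cover all $w$ with $v\ge1-\eta$ and $u\ge0$.
\end{proof}

For large $z$, let $\sigma=\sigma(z)$ be the real root of
$z\varphi(\sigma)=1$. It increases continuously to infinity with $z$. Let
\begin{equation}\label{lam}
(1-\eta)\sigma\le\lambda\le(1-\eta/4)\sigma,\qquad
\epsilon=\lambda^{-\beta-1}.
\end{equation}
Write $F=F_0+F_1$, where $F_0$ is the restriction of $F$ to $(\epsilon,a)$,
and let $\varphi_0,\varphi_1$ be the corresponding Laplace transforms.
Define
\[
V=\sum_{j\ge0}z^jF^{*j},\qquad V_1=\sum_{j\ge0}z^jF_1^{*j},\qquad
T(s)=\frac1{1-z\varphi(s)}-\frac1{1-z\varphi_1(s)}.
\]
The next lemma is the usual residue expansion of renewal theory, with
bounds that are uniform in $z$.

\begin{lemma}
For large $z$, we have $z\le\lambda^K$ and
$z\varphi_1(\lambda)\le1-\lambda^{-K}$. On the line $\re s=\lambda$, we
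have $|1-z\varphi(s)|\ge\lambda^{-K}$ and
$\int|T(s)|^2|ds|\le\lambda^K$. Moreover,
\begin{equation}\label{res}
V[0,1)=z\frac{d}{dz}\Ei(\sigma(z))+V_1[0,1)
+\frac1{2\pi i}\int_{\re s=\lambda}\frac{e^s}{s}T(s)\,ds,
\end{equation}
and $\ln V[0,1)\sim\sigma(z)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
Letting $s\to+\infty$ and $s\to\sigma$ in Lemma 2, we get
\begin{equation}\label{poly}
1\le z\le C\sigma^{\beta-1},\qquad
c\sigma^{-\beta}\le|\varphi'(\sigma)|\le1 .
\end{equation}
Lemma 2 also gives $|1-z\varphi(s)|\ge c\sigma^{1-\beta}$ if
$\re s\ge\lambda$ and $|s-\sigma|\ge\eta\sigma/4$. Next, since
$m(\epsilon)\le\epsilon$,
\[
\varphi_0(\sigma)\ge e^{-1}\sigma\,[m(1/\sigma)-\epsilon]
\ge c\sigma^{1-\beta},\qquad
\varphi_1(\lambda)-\varphi_1(\sigma)\le\sigma\epsilon+e^{-a\lambda}
=O(\sigma^{-\beta}).
\]
Hence, for $\re s\ge\lambda$,
\[
|1-z\varphi_1(s)|\ge1-z\varphi_1(\lambda)
=z[\varphi(\sigma)-\varphi_1(\lambda)]\ge c\sigma^{1-\beta}.
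\]
As $T=z\varphi_0/[(1-z\varphi)(1-z\varphi_1)]$, we obtain
$|T(s)|\le\lambda^K|\varphi_0(s)|$ for $\re s\ge\lambda$ and
$|s-\sigma|\ge\eta\sigma/4$. By (\ref{reg}), $f(x)\le\beta/x$ on $(0,a)$.
By Plancherel's theorem, the integral of $|\varphi_0|^2$ along any vertical
line in the right half-plane is therefore at most $2\pi\beta^2/\epsilon$.
This proves the stated bounds.

The measure $V-V_1$ is absolutely continuous and has Laplace transform $T$
for $\re s>\sigma$. So $(V-V_1)[0,1)$ equals the absolutely convergent
inversion integral of $e^sT(s)/s$ along $\re s=2\sigma$. We move this line
to $\re s=\lambda$. The horizontal segments contribute nothing in the
limit, since $T$ is bounded on them. By Lemma 2, the only pole crossed is
the simple pole at $\sigma$. Because
$\varphi'(\sigma)\sigma'(z)=-z^{-2}$, its residue is
\[
\frac{e^\sigma}{-\sigma z\varphi'(\sigma)}
=z\sigma'(z)\frac{e^\sigma}{\sigma}.
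\]
This proves (\ref{res}). By (\ref{poly}), the residue is
$e^{\sigma+O(\ln\sigma)}$. The other two terms of (\ref{res}) are at most
$\lambda^Ke^\lambda$ in modulus, by
$V_1[0,1)\le e^\lambda/(1-z\varphi_1(\lambda))$ and by the Cauchy--Schwarz
inequality respectively. The last assertion follows.
\end{proof}

We can now prove Theorem 1. By scaling, we take $\gamma=1$. Let $F$ and $G$
be the restrictions to $(0,1)$ of the distributions of $X$ and $Y$, and let
$p=\Pr\{X=0\}$. For every $\sigma>0$,
\[
p^j\le\Pr\{S_j<1\}\le e^\sigma\bigl(\E[e^{-\sigma X}]\bigr)^j .
\]
Hence $\Pr\{S_j<1\}^{1/j}\to p$, and so $\Pr\{Y=0\}=p$ as well. From
$\Pr\{S_j<1\}=\sum_{i=0}^j\binom ji p^{j-i}F^{*i}[0,1)$, it follows by
induction that $F^{*j}[0,1)=G^{*j}[0,1)$ for all $j$. It remains to show
$F=G$. Suppose not, and let $d\in[0,1)$ be the least point of the support
of $F-G$.

We may use the same $a,\beta,\eta$ for both measures. Mark the objects
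associated with $G$ by a tilde. Since $V[0,1)=\widetilde V[0,1)$, Lemma 3
gives $\widetilde\sigma(z)\sim\sigma(z)$. Thus $\lambda=(1-\eta/2)\sigma(z)$
satisfies (\ref{lam}) for both measures when $z$ is large. We compare the
two versions of (\ref{res}).

The measures $F-G$ and $F_1-G_1$ are carried by $[d,1)$ and have total
variation at most $2$. From
$V_1-\widetilde V_1=z(F_1-G_1)*V_1*\widetilde V_1$, we get
\[
\bigl|(V_1-\widetilde V_1)[0,1)\bigr|
\le\frac{2z\,e^{\lambda}e^{-d\lambda}}
{(1-z\varphi_1(\lambda))(1-z\widetilde\varphi_1(\lambda))}
\le\lambda^Ke^{(1-d)\lambda}.
\]
On $\re s=\lambda$, both $|\varphi-\widetilde\varphi|$ and
$|\varphi_1-\widetilde\varphi_1|$ are at most $2e^{-d\lambda}$, so
$|T-\widetilde T|\le\lambda^Ke^{-d\lambda}$. We use this bound for
$|\im s|\le e^{2\lambda}$, where $\int|ds|/|s|\le C\lambda$. On the rest of
the line, the Cauchy--Schwarz inequality gives
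$\int|T-\widetilde T|\,|ds|/|s|\le\lambda^Ke^{-\lambda}$. Consequently,
\[
\Bigl|\frac d{dz}\bigl[\Ei(\sigma(z))-\Ei(\widetilde\sigma(z))\bigr]\Bigr|
\le\lambda^Ke^{(1-d)\lambda}.
\]
The right side increases with $z$, and $z\le\lambda^K$. Integrating from a
fixed large $z_0$, we obtain
\[
\Bigl|\int_{\widetilde\sigma}^{\sigma}\frac{e^t}{t}\,dt\Bigr|
\le\lambda^Ke^{(1-d)\lambda}.
\]
Since $\widetilde\sigma\sim\sigma$, the integrand is $e^{(1+o(1))\sigma}$.
Therefore $|\sigma-\widetilde\sigma|\le e^{-(d'+o(1))\sigma}$, where
\[
d'=1-(1-d)(1-\eta/2)>d.
\]
Finally, $\varphi(\sigma)=1/z=\widetilde\varphi(\widetilde\sigma)$, and
$|\widetilde\varphi'|\le1$ on the positive axis. Hence
\[
|\varphi(\sigma)-\widetilde\varphi(\sigma)|\le|\sigma-\widetilde\sigma|
\le e^{-(d'+o(1))\sigma}.
\]
Here $\sigma$ runs through all large real numbers. By Lemma 1, $F-G$
vanishes on $[0,d')$, which contradicts the definition of $d$. Theorem 1 is
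proved.

\section{Proof of Theorem 2}

Exponential and uniform variables are regular and satisfy the hypotheses of
(i) and (ii) respectively. By Theorem 1, it suffices to show that $X$ is
regular. Put $b_j=\Pr\{S_j<\gamma\}$, with $\gamma=1$ in (ii). In both
cases $c/j\le b_j^{1/j}\le C/j$, and in particular $\Pr\{X=0\}=0$.

If $S_{2j}<\gamma$, then some $j$ of the $2j$ samples are each less than
$\gamma/j$, and the other $j$ have sum less than $\gamma$. Hence
\[
b_{2j}\le4^j\Pr\{X<\gamma/j\}^j\,b_j .
\]
It follows that $\Pr\{X<\gamma/j\}\ge c/j$, and so $\Pr\{X<x\}\ge cx$ for
small $x$. If $f\le B$ on $(0,a)$, then
$\int_0^xyf(y)\,dy\ge\Pr\{X<x\}^2/(2B)\ge cx^2$ for small $x$. This implies
(\ref{reg}) on a smaller interval.

\section{Proof of Theorem 3}

Fix $x_\gamma\in(\frac\gamma{\gamma+1},1)$ and $\tau\in(0,1)$. For
$j>\gamma$, choose successively
$x_j\in(\frac\gamma{j+1},\frac\gamma j)$ such that
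\begin{equation}\label{gap}
(j-1)x_j+x_{j-1}>\gamma .
\end{equation}
This is possible because $x_{j-1}>\gamma/j$. Let $f_j$ be a smooth
probability density supported in $(x_j,\gamma/j)$, and let $g_j$ be one
which is positive exactly on $(x_{j-1},1)$. Choose $\epsilon_j>0$
decreasing so fast that
\[
2\sum_{j>\gamma}\epsilon_j<\tau,\qquad
2j\sum_{i>j}\epsilon_i\le\epsilon_j^{\,j},\qquad
\sum_{j>\gamma}\epsilon_j\bigl(\|f_j\|_{C^j}+\|g_j\|_{C^j}\bigr)<\infty .
\]
Now let $f$ be any smooth density supported in $(x_\gamma,1)$. For a
sequence $t=(t_j)_{j>\gamma}$ in $[0,1]$, the mixture
\[
h_t=\Bigl(1-\sum_{j>\gamma}\epsilon_j(1+t_j)\Bigr)f
+\sum_{j>\gamma}\epsilon_j(t_jf_j+g_j)
\]
is a smooth density which is positive exactly on $(0,1)$.

Draw $j>\gamma$ samples from $h_t$, and suppose that none comes from a
component of index greater than $j$. Then every sample exceeds $x_j$, and
every sample not drawn from $f_j$ exceeds $x_{j-1}$. By (\ref{gap}),
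$S_j<\gamma$ holds exactly when all $j$ samples come from $f_j$. Therefore,
\[
\Pr\{S_j<\gamma\}=(\epsilon_jt_j)^j+R_j(t),\qquad
0\le R_j(t)\le2j\sum_{i>j}\epsilon_i\le\epsilon_j^{\,j}.
\]
The map $t\mapsto h_t$ is continuous from the product topology to $L^1$, so
each $R_j$ is continuous. By the Schauder--Tychonoff theorem, the map
\[
t\mapsto\Bigl(\bigl(1-R_j(t)/\epsilon_j^{\,j}\bigr)^{1/j}\Bigr)_{j>\gamma}
\]
of the Hilbert cube into itself has a fixed point. For this $t$, we have
$\Pr\{\m>j\}=\epsilon_j^{\,j}$ for $j>\gamma$ and $\Pr\{\m>j\}=1$ for
$j\le\gamma$.

This distribution of $\m$ does not depend on $f$, while the mean of $h_t$
is within $\tau$ of the mean of $f$. The theorem follows by taking
$x_\gamma$ close to $\frac\gamma{\gamma+1}$, $\tau$ small, and $f$
concentrated first near $1$ and then near $x_\gamma$.

\section{Proof of Theorem 4}

For $0<z<\gamma/n$, we have $\Pr\{\hmu\le z\}=\Pr\{S_n\le nz\}$ by
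\cite[Theorem 1]{C2}. So the distributions of $S_n$ for $X$ and for $Y$
agree on $[0,\gamma)$. With $A=\E[e^{-\sigma X}]$ and
$B=\E[e^{-\sigma Y}]$, this gives
\[
|A-B|\,A^{n-1}\le|A^n-B^n|\le e^{-\gamma\sigma}.
\]
The assumption on $X$ means that $A=e^{-o(\sigma)}$ as $\sigma\to\infty$.
By Lemma 1, the distributions of $X$ and $Y$ agree on $[0,b)$ for every
$b<\gamma$.

\section{Proof of Theorem 5}

Let $\varphi(s)=\E[e^{-sX}]$, and let $Z$ have density $\Pr\{X>x\}/\mu$ on
$[0,1]$. Then $\E[Z]=\E[X^2]/(2\mu)\le\frac12$. Define
\[
q(s)=\E[e^{-sZ}]=\frac{1-\varphi(s)}{\mu s},\qquad
\Lambda(s)=\E[e^{s\bg}]=e^{bs}\Bigl(\frac{e^{2s}-1}{2s}\Bigr)^k .
\]
For $c\ge0$ and $\re s\le c$, we have
\begin{equation}\label{mgf}
|\Lambda(s)|\le e^{c(b+2k)}|s|^{-k}.
\end{equation}

\begin{lemma}
For every $c>0$,
$\displaystyle\ \E[\hth]-\ln\mu
=\frac1{2\pi i}\int_{\re s=c}\frac{\Lambda(s)}s\ln q(s)\,ds$.
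\end{lemma}

\begin{proof}
Since $\bg-S_j$ has a continuous distribution, Laplace inversion gives
\[
\Pr\{\m>j\}=\Pr\{S_j<\bg\}
=\frac1{2\pi i}\int_{\re s=c}\frac{\Lambda(s)}s\varphi(s)^j\,ds .
\]
By (\ref{mgf}) and $|\varphi(s)|\le\varphi(c)<1$, we may divide by $j$ and
sum under the integral sign. Thus
\[
\E[\psi(\m)]+C_E=\sum_{j\ge1}\frac{\Pr\{\m>j\}}j
=-\frac1{2\pi i}\int_{\re s=c}\frac{\Lambda(s)}s\ln(1-\varphi(s))\,ds .
\]
The function $g(t)=(\ln(t/\mu)+C_E)1_{\{t>0\}}$ has Laplace transform
$-\ln(\mu s)/s$. So the continuous function $x\mapsto\E[g(\bg+x)]$ has
two-sided transform $-\Lambda(s)\ln(\mu s)/s$, which is integrable on
$\re s=c$. Inversion at $x=0$ gives
\[
\E[\ln\bg]-\ln\mu+C_E
=-\frac1{2\pi i}\int_{\re s=c}\frac{\Lambda(s)}s\ln(\mu s)\,ds .
\]
Both $1-\varphi(s)$ and $\mu s$ have positive real part, so
$\ln q(s)=\ln(1-\varphi(s))-\ln(\mu s)$. Subtraction proves the lemma.
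\end{proof}

For $s=v+iu$ with $|u|<\pi$,
\begin{equation}\label{cone}
\re\bigl(e^{iu/2}q(s)\bigr)
=\E\bigl[e^{-vZ}\cos\bigl(u(Z-\tfrac12)\bigr)\bigr]>0,
\end{equation}
and $\arg q(s)$ lies between $0$ and $-u$. Hence $\ln q$ is analytic in
this strip. Since $q(0)=1$, the integrand of Lemma 4 has no pole at the
origin. We may therefore replace the segment from $c-3i$ to $c+3i$ by the
left half of the circle $|s|=3$, joined to the line by two horizontal
segments of length $c$. The contribution of these segments tends to $0$
with $c$.

On the half circle, (\ref{cone}) gives
$e^{-3}<\cos\frac32\le|q|\le e^3$, and $|\arg q|\le3$. So
$|\ln q|\le3\sqrt2$. By (\ref{mgf}), the half circle contributes at most
$\frac{3\sqrt2}2\,3^{-k}$.

On the two remaining half-lines, $|\ln q|\le\pi+h$, where $h=-\ln|q|$. The
function $h$ is non-negative and harmonic in the right half-plane, so it
dominates the Poisson integral of its values on $\re s=c$. Together with
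Jensen's inequality, this gives
\[
\frac1\pi\int_{-\infty}^\infty\frac{h(c+iu)}{1+u^2}\,du
\le h(c+1)\le(c+1)\E[Z]\le\frac{c+1}2 .
\]
For $|u|\ge3$, we have $|u|^{-k-1}\le\frac{10}9\,3^{1-k}/(1+u^2)$. Hence
the half-lines contribute at most
\[
\frac{e^{c(b+2k)}}{2\pi}\int_{|u|\ge3}\frac{\pi+h(c+iu)}{|u|^{k+1}}\,du
\le e^{c(b+2k)}\Bigl(\frac1k+\frac{5(c+1)}6\Bigr)3^{-k}.
\]
Letting $c\downarrow0$ proves the theorem, since
$\frac{3\sqrt2}2+1+\frac56<4$.

\section{Proof of Theorem 6}

For (i), let $j=\lceil\gamma\rceil$. Every constant variable with value in
$[\frac\gamma{j+1},\frac\gamma j)$ gives $\m=j+1$. The logarithms of these
values fill an interval of length $\ln(1+1/j)$, which proves the claim.

For (ii), let $X$ take values in $\{\frac12,1\}$ with mean
$\mu=(3+\cos t)/4$. At most $\ell-1$ samples are drawn, so the expectation
of the estimator, if finite, is a polynomial in $\cos t$ of degree less
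than $\ell$. With $\rho=3-2\sqrt2$, we have
$3+\cos t=|1+\rho e^{it}|^2/(2\rho)$. Hence the coefficient of
$\cos\ell t$ in the Fourier series of $\ln\mu$, and so in that of the bias,
has modulus $2\rho^\ell/\ell$. Such a coefficient is at most twice the
supremum of the absolute bias. Since $\rho>\frac16$, the claim follows.

\section{Proof of Theorem 7}

Write $W=\hth-\ln\mu$. We need a tail bound which is uniform in $X$.

\begin{lemma}
If $b\ge4$, then $\Pr\{\sqrt b\,|W|>\frac32+x\}\le2e^{-x}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Condition on $\bg=t$, so that $\m\ge t\ge b$. We use the inequalities
$\ln m-\frac1m\le\psi(m)\le\ln(m-1)+\frac1m$ for $m\ge2$, and
$\E[e^{\lambda X}]\le\exp(\mu(e^\lambda-1))$ for real $\lambda$. Let
$y\ge0$.

If $W>y+1/b$, then $\m\le e^{-y}t/\mu$, so $S_j\ge t$ for
$j=\lfloor e^{-y}t/\mu\rfloor$. By Chernoff's bound with $\lambda=y$, this
has probability at most $\exp(-t(e^{-y}-1+y))$.

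If $W<-y-1/b$, then $\m-1\ge e^yt/\mu$, so $S_j<t$ for
$j=\lceil e^yt/\mu\rceil$. With $\lambda=-y$, this has probability at most
$\exp(-t(e^y-1-y))$.

Both bounds are at most $\exp(-by^2/(2+y))$, which is at most $e^{-x}$ for
$y=\sqrt{2x/b}+x/b$. For this $y$,
$\sqrt b\,(y+1/b)\le\sqrt{2x}+\frac x2+\frac12\le\frac32+x$.
\end{proof}

Let $\xi_k=\sqrt{2k}\,W$, and let $\xi$ have the normal distribution in the
theorem. For a fixed threshold $t\to\infty$, the central limit theorem for
renewal processes and the delta method show that
$\sqrt t\,\ln(t/(\mu\m))$ converges in distribution to $\xi$. The threshold
$\bg$ is independent of the samples, $\bg/(2k)\to1$ in probability, and
$|\psi(\m)-\ln\m|\le1/k$. Hence $\xi_k$ converges in distribution to $\xi$.

By Lemma 5, the variables $\xi_k^2$ are uniformly integrable. By
Skorokhod's representation, we can therefore couple $\xi_k$ and $\xi$ so
that $\E[(\xi_k-\xi)^2]\to0$. Sum $r$ independent copies of this pair and
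divide by $\sqrt r$. The first sum is distributed as
$\sqrt{2kr}\,(\bth-\ln\mu)$ and the second as $\xi$. By Theorem 5, their
mean square difference is at most
\[
\E[(\xi_k-\xi)^2]+r\,(\E[\xi_k])^2
\le\E[(\xi_k-\xi)^2]+32\,rk\,9^{-k},
\]
which tends to $0$.

\section{Proof of Theorem 8}

Let $\nu=\E[X']$ and $W=\hth-\ln\nu$. The choice of $k$ gives
$4\le k\le5/\vep_r$ and, by Theorem 5, $|\E[W]|\le\vep_r/10$.

By Lemma 5, $\sqrt k\,|W|$ is stochastically smaller than $2.2+\zeta$,
where $\zeta$ is a standard exponential variable. Direct integration gives
$\E[(2.2+\zeta)^2e^{(2.2+\zeta)/10}]<18$. From
$e^y\le1+y+\frac12y^2e^{|y|}$, it follows that
\[
\E\bigl[\exp\bigl(\lambda\sqrt k\,(W-\E[W])\bigr)\bigr]\le e^{9\lambda^2}
\qquad\text{for }|\lambda|\le\tfrac1{10}.
\]
Chernoff's bound with $\lambda=\pm\sqrt k\,\vep_r/60$ then yields
\[
\Pr\bigl\{|\bth-\E[\bth]|\ge0.3\,\vep_r\bigr\}
\le2\exp(-rk\vep_r^2/400)<\delta .
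\]
Thus $|\bth-\ln\nu|<0.4\,\vep_r$ with probability greater than $1-\delta$.
On this event,
\[
|\widetilde{\boldsymbol\mu}-\mu|<(e^{0.4\vep_r}-1)(\mu+p^\star)
\le\frac{\vep_r\mu+\vep_a}2\le\max\{\vep_a,\vep_r\mu\},
\]
which is the assertion of the theorem.

\begin{thebibliography}{99}

\bibitem{B} S. A. Buterin, ``On an inverse spectral problem for a
convolution integro-differential operator,'' {\it Results Math.}, vol.~50,
2007.

\bibitem{CD} L. Chaumont and R. Doney, ``On distributions determined by
their upward, space-time Wiener--Hopf factor,'' {\it J. Theoret. Probab.},
vol.~33, 2020.

\bibitem{C1} X. Chen, ``Inverse sampling for nonasymptotic sequential
estimation of bounded variable means,'' arXiv:0711.2801, 2007.

\bibitem{C2} X. Chen, ``A theory of truncated inverse sampling,''
arXiv:0810.5551, 2008.

\bibitem{DKLR} P. Dagum, R. Karp, M. Luby and S. Ross, ``An optimal
algorithm for Monte Carlo estimation,'' {\it SIAM J. Comput.}, vol.~29,
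2000.

\bibitem{D} M. H. DeGroot, ``Unbiased sequential estimation for binomial
populations,'' {\it Ann. Math. Statist.}, vol.~30, 1959.

\bibitem{GN} J. I. Ginsberg and D. J. Newman, ``Generators of certain
radical algebras,'' {\it J. Approx. Theory}, vol.~3, 1970.

\bibitem{GS} R. M. Gray and T. G. Stockham, ``Dithered quantizers,''
{\it IEEE Trans. Inform. Theory}, vol.~39, 1993.

\bibitem{GOT} P. Greenwood, E. Omey and J. L. Teugels, ``Harmonic renewal
measures,'' {\it Z. Wahrsch. Verw. Gebiete}, vol.~59, 1982.

\bibitem{G} R. Gr\"ubel, ``On harmonic renewal measures,'' {\it Probab.
Theory Related Fields}, vol.~71, 1986.

\bibitem{H} J. B. S. Haldane, ``On a method of estimating frequencies,''
{\it Biometrika}, vol.~33, 1945.

\bibitem{K} M. Kwa\'snicki, ``Random walks are determined by their trace on
the positive half-line,'' {\it Ann. H. Lebesgue}, vol.~3, 2020.

\bibitem{M} L. Mendo, ``Estimating odds and log odds with guaranteed
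accuracy,'' arXiv:2404.17705, 2024.

\end{thebibliography}

\end{document}
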